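# Sparsity-inducing norms beyond submodularity: sharp stability of the Lovász relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured sparsity is often expressed by a penalty $F(\mathrm{Supp}(w))$ on the support of a vector $w\in\mathbb R^p$. For nondecreasing submodular $F$, Bach showed that the convex envelope of this penalty on the $\ell_\infty$-ball is the norm $f(|w|)$, where $f$ is the Lovász extension of $F$. We extend this theorem to all nondecreasing set-functions. If no submodular inequality is violated by more than $\varepsilon$, then $f(|w|)$ is within $(2+\frac52\log_2p)\,\varepsilon$ of the envelope, and of a norm with an explicit dual. The best previous bound was linear in $p$. We show that the logarithm is necessary, both for the Lovász extension and for every algorithm that reads at most $2^{p^{1/21}}$ values of $F$. If $w$ takes a bounded number of values, or if a fixed relative error is also allowed, the additive error drops to order $\varepsilon\log\log p$, which is again optimal.

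## 1 Introduction

Prior knowledge in variable selection can be encoded by giving a cost $F(A)$ to each candidate support $A$. The resulting penalty $g(w)=F(\mathrm{Supp}(w))$ is discontinuous, and it is natural to replace it by its convex envelope on the unit $\ell_\infty$-ball. Bach [1, Proposition 1] identified this envelope when $F$ is nondecreasing and submodular: it is a norm, obtained by evaluating the Lovász extension [2] at $|w|$. One sort and $p$ values of $F$ are therefore enough to compute it.

Later work described convex relaxations of general set-functions [3, 4, 5]. In that generality the envelope is the value of a linear program with $2^p$ variables, and is hard to evaluate. This raises the question of how accurate Bach's formula remains when submodularity fails. El Halabi and Jegelka [6] answered it when marginal costs decrease up to a multiplicative factor. For additive violations, the closest result is due to Ajayi, Lee and Schaefer [7], whose error bound grows linearly with $p$. Passing through a nearby submodular function must also lose a power of $p$, by a lower bound of Chierichetti, Dasgupta and Kumar [8].

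We show that the true dependence on the dimension is logarithmic. Our contributions are as follows:

− We extend the envelope, norm and dual norm statements of [1] to every nondecreasing set-function, with error $O(\varepsilon\log p)$, where $\varepsilon$ is the largest violation of submodularity. Bach's theorem is the case $\varepsilon=0$. We also give a finer bound at each point (Section 3).

− We construct set-functions showing that each of these bounds has the right order (Section 4).

− We obtain a substitute for the greedy vector, and prove that the Lovász extension has the best worst-case accuracy, up to a constant, among all methods that use polynomially many values of $F$ (Section 5).

**Notation.** We write $V=\{1,\dots,p\}$, $1_A$ for the indicator vector of $A\subset V$, and $s(A)=\sum_{i\in A}s_i$. Absolute values, inequalities and scalar functions act on vectors componentwise. The marginal cost of $i$ is $F(i|A)=F(A\cup\{i\})-F(A)$. Logarithms are in base 2, and $\mathrm{Ent}$ is the Shannon entropy. All set-functions are nondecreasing and vanish at $\varnothing$.

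## 2 Review of approximate submodularity

**Lovász extension.** For $x\in\mathbb R_+^p$ and $w\in\mathbb R^p$, let
$$f(x)=\int_0^\infty F(\{i:x_i\ge u\})\,du,\qquad \Omega(w)=f(|w|).$$
The function $f$ is nondecreasing and positively homogeneous. If $x_1\ge\dots\ge x_p$ and $L_i=\{1,\dots,i\}$, then
$$f(x)=s^\top x,\qquad s_i=F(L_i)-F(L_{i-1}).\tag{1}$$
We call $s$ the *greedy vector* of this ordering. The function $f$ is convex exactly when $F$ is submodular [2].

**Convex closure.** For $x\in[0,1]^p$, let
$$c(x)=\min\{\mathbb E F(S):\ S\text{ a random subset of }V,\ \mathbb E1_S=x\}.$$
The convex envelope $g^{**}$ of $g$ on the unit $\ell_\infty$-ball satisfies
$$g^{**}(w)=c(|w|).\tag{2}$$
This is known [4, 5], and the short proof is recalled in the appendix. Taking $S=\{i:x_i\ge U\}$, with $U$ uniform on $[0,1]$, shows that $c\le f$.

**Violations of submodularity.** We use two standard quantities [7, 8]:
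$$\varepsilon=\max_{A,B}\big[F(A\cup B)+F(A\cap B)-F(A)-F(B)\big],\qquad \delta=\max_{A\subset B,\ i\notin B}\big[F(i|B)-F(i|A)\big].$$
Both vanish exactly for submodular functions. The pair $(A\cup\{i\},B)$ shows that $\delta\le\varepsilon$. Adding the elements of $A\setminus B$ one at a time to $B$ and to $A\cap B$ shows that $\varepsilon\le p\delta$. Thus the *effective dimension*
$$r=p\delta/\varepsilon$$
lies in $[1,p]$. We set $r=1$ when $\varepsilon=0$.

**Known stability results.** For submodular $F$, the greedy vector satisfies $s(A)\le F(A)$ for all $A$ [9]. In general $s(A)\le F(A)+p\delta$, which gives the bound $f-c\le p\delta=r\varepsilon$ of [7]. A uniform bound on the infeasibility of $s$ cannot give more. For instance, $F(A)=\lceil|A|/2\rceil$ has $\varepsilon\le1$, while its greedy vector $(1,0,1,0,\dots)$ violates a constraint by about $p/4$.

The worst-case distance from $F$ to the submodular functions is shown in [8] to be at least of order $\varepsilon\sqrt p$ and at most of order $\varepsilon p^2$. Approximately *modular* functions are within a dimension-free distance of modular ones [10], but that result needs inequalities in both directions. Finally, approximately convex functions are within a logarithmic distance of convex ones [11]. To use this for $f$, one would first need to control its non-convexity along every segment, which is the problem at hand.

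## 3 Convex envelopes and norms for general set-functions

Our main result is the following. All proofs are in the appendix.

**Proposition 1 (Convex envelope, dual norm).** *Let $F$ be any nondecreasing set-function, and let*
$$K=\Big(2+\frac52\log r\Big)\varepsilon\ \le\ \Big(2+\frac52\log p\Big)\varepsilon .$$

*(i) For all $w$ with $\|w\|_\infty\le1$, we have $0\le\Omega(w)-g^{**}(w)\le K$.*

*(ii) Suppose that $F$ is positive on singletons, and let $N$ be the norm whose dual is*
$$N^*(s)=\max_{A\neq\varnothing}\frac{\|s_A\|_1}{F(A)+K}.$$
*Then $\Omega(w)\le N(w)\le\Omega(w)+K\|w\|_\infty$ for all $w\in\mathbb R^p$.*

*(iii) Some $w$ with $\|w\|_\infty\le 1$ satisfies $\Omega(w)-g^{**}(w)\ge\varepsilon/2$.*

When $F$ is submodular, $K=0$ and $\Omega=N$ is the envelope, which is the theorem of [1]. In general, the factor $r$ in the bound of [7] is replaced by $2+\frac52\log r$. Parts (i) and (iii) also show that, for each individual $F$, the largest error of Bach's formula equals $\varepsilon$ up to a logarithmic factor.

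The proof uses uncrossing [2] in parallel rounds. We draw two independent copies of a random set and return their union or their intersection, according to a fair coin. A round raises the expected cost by at most $\varepsilon/2$, whatever the dimension, and maps the marginals $x$ to $2x-x^2$ or $x^2$. This is Arıkan's polarization process for the erasure channel [12, 13]. After $O(\log r)$ rounds the marginals are nearly binary, and at such points the greedy vector is accurate enough. Related recursions appear in monotone amplification [14] and in sorting networks [15], and uncrossing acts as a comparator on each coordinate. Logarithmic-depth sorting [16] motivates the argument but is not used in it.

The error is smaller at points with few distinct magnitudes. The numbers $|w_i|$ cut $[0,1]$ into intervals of positive lengths $\lambda_1,\dots,\lambda_k$. Let
$$H(w)=\sum_{j=1}^k\lambda_j\log(1/\lambda_j)\le\log k,$$
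which is the entropy of the random level set $\{i:|w_i|\ge U\}$.

**Proposition 2 (Pointwise bounds).** *There is a universal constant $C$ such that, for every nondecreasing $F$ and all $w$ with $\|w\|_\infty\le1$:*

*(i) $\Omega(w)\le g^{**}(w)+C\varepsilon\,\big(H(w)+\log\log4r\big)$;*

*(ii) for all $\gamma\in(0,1)$, $\ (1-\gamma)\,\Omega(w)\le g^{**}(w)+C\varepsilon\,\big(\log(e/\gamma)+\log\log4r\big)$.*

The proof gives $C=160$, which we have not tried to optimize.

## 4 Examples of approximately submodular functions

We describe two families, which account for the two terms in Proposition 2(i). In both statements, the choice $d=p$ gives the worst case in terms of $\varepsilon$ alone. Smaller values of $d$ show that the dependence on $\delta$ is also correct.

### 4.1 Entropies of profiles

Let $m\ge2$ and $W=\{0,\dots,m-1\}\times\{1,\dots,m-1\}$. For $A\subset W$, the height $h_A(i)$ of column $i$ is the largest $j$ with $(i,j)\in A$, or $0$ if there is none. With $I$ uniform on $\{0,\dots,m-1\}$ and $M=m^5$, define
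$$F_m(A)=M\sum_{i=0}^{m-1}h_A(i)+\mathrm{Ent}\big(I+h_A(I)\big)-\log m.\tag{3}$$
This function violates submodularity by at most 2. However, the entropy term equals $\log m$ on horizontal profiles and is at most 1 on certain sawtooth profiles, and the two families have the same average indicator vector.

**Proposition 3 (Logarithmic lower bound).** *For all integers $4\le d\le p$, there are a nondecreasing $F$ on $V$ with $\varepsilon\le1$ and $\delta\le2d/p$, and a point $w\in[0,1]^p$, such that*
$$\Omega(w)-g^{**}(w)\ \ge\ \tfrac12\big(H(w)-1\big)\ \ge\ \tfrac14\log d-1 .$$

Hence the largest possible error over all $F$ with $\varepsilon\le1$ lies between $\frac14\log p-1$ and $\frac52\log p+2$. The norm $N$ is optimal in the same sense. Indeed, if a convex function $\phi$ is within $a$ of $\Omega$ on the ball, then $\phi-a\le\Omega\le g$, so that $\Omega-g^{**}\le2a$.

### 4.2 Logarithms of subadditive functions

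Let $\tau$ be nondecreasing and subadditive, and let $F=\log(1+\tau)$. Then
$$F(A\cup B)\le1+\max\{F(A),F(B)\},\qquad F(A\cap B)\le\min\{F(A),F(B)\},$$
so $\varepsilon\le1$. The same bound holds after adding any submodular function. A similar example appears in [8]. A natural choice in structured sparsity is to let $\tau(A)$ be the smallest number of groups, from a given overlapping family, needed to cover $A$.

**Proposition 4 (Doubly logarithmic lower bound).** *For all integers $4\le d\le p$, there are a nondecreasing $F$ on $V$ with $\varepsilon\le1$ and $\delta\le2d/p$, and a point $w\in\{0,\frac12\}^p$, such that*
$$g^{**}(w)\le1\qquad\text{and}\qquad\Omega(w)\ge\tfrac12\log\log d-\tfrac12 .$$

Here $H(w)\le1$. The iterated logarithm is therefore needed in both parts of Proposition 2, for every fixed $\gamma$.

## 5 Convex analysis and computation

**Linear minorants.** For a submodular function, the greedy vector is a linear minorant of $F$ that is tight on a whole chain of sets. We saw in Section 2 that it can be infeasible by order $p\varepsilon$ in general. A much better vector always exists.

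**Proposition 5 (Minorants along a chain).** *For every nondecreasing $F$ and every chain $\mathcal C$ of subsets of $V$, there is $s\in\mathbb R^p_+$ with*
$$s(A)\le F(A)+K\quad\text{for all }A\subset V,\qquad s(L)\ge F(L)\quad\text{for all }L\in\mathcal C.$$

**Evaluating the envelope.** Computing $\Omega(w)$ takes at most $p$ values of $F$ and requires no knowledge of $\varepsilon$ or $\delta$. Even a much larger budget improves the worst-case accuracy by at most a constant factor.

**Proposition 6 (Optimality among algorithms).** *For all sufficiently large $p$, there is $w\in[0,1]^p$ with the following property. For every randomized algorithm that adaptively reads at most $2^{p^{1/21}}$ values of $F$, there is a nondecreasing $F$ with $\varepsilon\le1$ for which its output differs from $g^{**}(w)$ by more than $\frac1{300}\log p$, with probability greater than $1/3$.*

## 6 Conclusions

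The Lovász extension describes the convex envelope of a support penalty up to an error of order $\varepsilon\log p$, even for set-functions that are polynomially far from every submodular function. No method using polynomially many values of $F$ achieves a better order. The leading constant, between $1/4$ and $5/2$, remains open.

Our results concern the value and the dual description of the relaxation. When $\varepsilon>0$, the function $\Omega$ is not convex, and we do not claim that $N$ or its proximal operator can be computed efficiently. It would be useful to find subclasses where they can, and to study support recovery with $N$.

## A Properties of the relaxation

We first recall why (2) holds. The function $c$ is convex, by mixing distributions. It is nondecreasing, because deleting elements of $S$ at random lowers the marginals without raising the cost. Hence $w\mapsto c(|w|)$ is convex. It lies below $g$, since $\mathbb E1_S=|w|$ forces $S\subset\mathrm{Supp}(w)$ almost surely. Conversely, let $\phi\le g$ be convex on the ball and let $S$ attain $c(|w|)$. The vector with entries $\mathrm{sign}(w_i)1_{i\in S}$ has mean $w$, so Jensen's inequality gives $\phi(w)\le\mathbb EF(S)=c(|w|)$.

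In the rest of this appendix, $\Delta=f-c$. This function is nonnegative and bounded on $[0,1]^p$.

**Lemma 1 (Nearly binary points).** *For all $x\in[0,1]^p$, $\ \Delta(x)\le\varepsilon+\delta\sum_i\min\{x_i,1-x_i\}$.*

**Proof.** Relabel so that $x_1\ge\dots\ge x_p$, and let $s$ be as in (1). The set $L=\{i:x_i>1/2\}$ is one of $L_0,\dots,L_p$, so $s(L)=F(L)$.

Let $B\supset L$, and add the elements of $B\setminus L$ to $L$ in increasing order. Element $i$ is added to a subset of $L_{i-1}$, so its marginal cost is at least $s_i-\delta$. Thus
$$F(B)\ge s(B)-\delta|B\setminus L|.$$
Let $B\subset L$, and add the elements of $L\setminus B$ to $B$ in increasing order. Element $i$ is added to a superset of $L_{i-1}$, so its marginal cost is at most $s_i+\delta$. Thus
$$F(B)\ge s(B)-\delta|L\setminus B|.$$
For an arbitrary set $A$, we apply these bounds to $A\cup L$ and $A\cap L$:
$$F(A)\ge F(A\cup L)+F(A\cap L)-F(L)-\varepsilon\ge s(A)-\delta|A\triangle L|-\varepsilon .$$
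Now take $A=S$, where $S$ attains $c(x)$. The result follows from $\mathbb Es(S)=f(x)$ and $\mathbb E|S\triangle L|=\sum_i\min\{x_i,1-x_i\}$. ∎

**Lemma 2 (One round of uncrossing).** *For all $x\in[0,1]^p$,*
$$\Delta(x)\le\tfrac12\Delta(x^2)+\tfrac12\Delta(2x-x^2)+\tfrac\varepsilon2 .$$

**Proof.** Let $S,S'$ be independent copies of a random set attaining $c(x)$. The marginals of $S\cap S'$ and $S\cup S'$ are $x^2$ and $2x-x^2$. Therefore
$$c(x^2)+c(2x-x^2)\le\mathbb E\big[F(S\cap S')+F(S\cup S')\big]\le2c(x)+\varepsilon .$$
The maps $t\mapsto t^2$ and $t\mapsto2t-t^2$ are increasing on $[0,1]$, so the three vectors $x$, $x^2$ and $2x-x^2$ admit a common ordering. By (1), $f(x^2)+f(2x-x^2)=2f(x)$. Subtracting gives the claim. ∎

Define random maps $Z_n:[0,1]\to[0,1]$ as follows. Set $Z_0(t)=t$. At each step, an independent fair coin, common to all $t$, chooses between $Z_{n+1}=Z_n^2$ and $Z_{n+1}=2Z_n-Z_n^2$. Each $Z_n$ is increasing, fixes $0$ and $1$, and satisfies $\mathbb EZ_n(t)=t$.

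By Lemma 2, $\Delta(Z_n(x))+n\varepsilon/2$ is a submartingale. Let $T$ be an integrable stopping time. We apply optional stopping at $\min\{T,n\}$, let $n\to\infty$ using the boundedness of $\Delta$, and then use Lemma 1. This gives
$$\Delta(x)\le\frac\varepsilon2\,\mathbb ET+\varepsilon+\delta\sum_{i=1}^p\mathbb E\min\{Z_T(x_i),1-Z_T(x_i)\}.\tag{4}$$

Part (a) of the next lemma is [13, Lemma 1], where it is credited to Hajek. Part (b) is a non-asymptotic form of the doubly exponential convergence studied in [13]. We prove both.

**Lemma 3 (Polarization).** *Let $t\in[0,1]$, $Y_n=Z_n(t)(1-Z_n(t))$ and $\theta=0.98$. Then:*

*(a) $\mathbb E\sqrt{Y_n}\le\frac12(3/4)^{n/2}$;*

*(b) $\mathbb P(Y_n\ge2^{-\ell})\le\ell\,\theta^n$ for all $\ell\ge1$.*

**Proof.** The cases $t\in\{0,1\}$ are trivial. Otherwise, condition on $Z_n(t)=z$ and write $y=z(1-z)\in(0,\frac14]$. Then $Y_{n+1}$ equals $a_1y$ or $a_2y$, each with probability $1/2$, where $a_1=z(1+z)$ and $a_2=(1-z)(2-z)$. We have
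$$0<a_1,a_2\le2,\qquad a_1+a_2=2-2y,\qquad a_1a_2=y(2+y).$$

(a) Since $y\le\frac14$, we have $4y(2+y)\le(1+2y)^2$. Hence $(\sqrt{a_1}+\sqrt{a_2})^2\le3$, and the claim follows by induction.

(b) Let $u=8+\log(1/y)\ge10$ and $u_j=u-\log a_j$. Then $u_j\ge u-1$. Since $\log(2+y)\le\log(9/4)\le1.2$, we also have $u_1+u_2\ge3u-9.2$. The map $v\mapsto1/v$ is decreasing and convex. Under these constraints, $1/u_1+1/u_2$ is therefore largest at $(u_1,u_2)=(u-1,\,2u-8.2)$. Consequently
$$\frac u2\Big(\frac1{u_1}+\frac1{u_2}\Big)\le\frac12\Big(\frac u{u-1}+\frac u{2u-8.2}\Big)\le\frac12\Big(\frac{10}9+\frac{10}{11.8}\Big)<\theta .$$
By induction, $\mathbb E\big[1/(8+\log(1/Y_n))\big]\le\theta^n/10$. Markov's inequality bounds the probability in (b) by $(\ell+8)\theta^n/10\le\ell\theta^n$. ∎

### A.1 Proof of Proposition 1

(i) Apply (4) with the constant time $T=\lceil5\log r\rceil$. Since $(3/4)^{5/2}<1/2$, we have $(3/4)^{T/2}\le1/r$. Using $\min\{z,1-z\}\le\sqrt{z(1-z)}$, Lemma 3(a) and $p\delta=r\varepsilon$, we get
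$$\Delta(x)\le\frac\varepsilon2(5\log r+1)+\varepsilon+\frac{p\delta}{2r}=K .$$
The claim follows from (2).

(ii) Let $\mathcal P=\{s\in\mathbb R_+^p:\ s(A)\le F(A)+K\text{ for all }A\ne\varnothing\}$. By linear programming duality,
$$N(w)=\max_{s\in\mathcal P}s^\top|w|=\min\Big\{\sum_{A\neq\varnothing}\alpha_A\big(F(A)+K\big):\ \alpha\ge0,\ \sum_A\alpha_A1_A\ge|w|\Big\}.$$
The decomposition of $|w|$ into its level sets is feasible and has cost $\Omega(w)+K\|w\|_\infty$. This proves the upper bound.

For the lower bound, let $w\neq0$, let $\alpha$ be feasible, and set $a=\sum_A\alpha_A\ge\|w\|_\infty$. Since $\alpha/a$ is a probability distribution and $c$ is nondecreasing, $c(|w|/a)\le a^{-1}\sum_A\alpha_AF(A)$. By (i),
$$\Omega(w)=a\,f(|w|/a)\le a\,c(|w|/a)+aK\le\sum_A\alpha_A\big(F(A)+K\big).$$

(iii) Let $A,B$ attain $\varepsilon$, and let $w=(1_A+1_B)/2$. Then $2\Omega(w)=F(A\cup B)+F(A\cap B)$, whereas $2g^{**}(w)\le F(A)+F(B)$. ∎

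### A.2 Proof of Proposition 2

(i) Let $x=|w|$, $\eta=1/(4r)$ and $\ell=\log8r$. Call $t$ *undecided* at time $n$ if $\eta<Z_n(t)<1-\eta$. This implies $Y_n\ge\eta/2=2^{-\ell}$, so it has probability at most $\ell\theta^n$ by Lemma 3(b). Let $T$ be the first time at which no $x_i$ is undecided.

Let $0=t_0<\dots<t_k=1$ be the distinct numbers among $0,1,x_1,\dots,x_p$, so that $\lambda_j=t_j-t_{j-1}$. Fix $n$. The increment $D_j=Z_n(t_j)-Z_n(t_{j-1})$ lies in $[0,1]$ and has mean $\lambda_j$. Let $E_j$ be the event that $t_{j-1}$ or $t_j$ is undecided at time $n$.

If $T>n$, the undecided $t_j$ form a nonempty block of consecutive points, which contains neither $0$ nor $1$. The value of $Z_n$ is at most $\eta$ at the point preceding this block, and at least $1-\eta$ at the point following it. Hence $\sum_jD_j1_{E_j}\ge1-2\eta\ge1/2$. Taking expectations,
$$\mathbb P(T>n)\le2\sum_{j=1}^k\min\{\lambda_j,\,2\ell\theta^n\}.$$
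Since $\theta^{35}<1/2$, we have $2\ell\theta^{n_j}\le\lambda_j$ for $n_j=\lceil35\log(2\ell/\lambda_j)\rceil$. Summing over $n\ge0$, and splitting the $j$-th sum at $n_j$, gives
$$\mathbb ET\le2\sum_j\lambda_j\Big(n_j+\frac1{1-\theta}\Big)\le70\big(H(w)+\log2\ell\big)+102 .$$
In particular $T$ is integrable. The last term of (4) is at most $\delta p\eta=\varepsilon/4$, so
$$\Delta(x)\le\varepsilon\big(35H(w)+35\log2\ell+53\big).$$
Finally, $\log2\ell\le2+\log\log4r$ and $\log\log4r\ge1$. This proves (i) with $C=160$.

(ii) Round each nonzero $|w_i|$ down to a power of $1-\gamma$. The resulting vector $x$ satisfies $(1-\gamma)|w|\le x\le|w|$. Its level set $\{i:x_i\ge U\}$ is determined by the integer $J\ge0$ such that $(1-\gamma)^{J+1}<U\le(1-\gamma)^J$. This integer is geometric with parameter $\gamma$, so
$$H(x)\le\mathrm{Ent}(J)=\log\frac1\gamma+\frac{1-\gamma}\gamma\log\frac1{1-\gamma}\le\log\frac e\gamma .$$
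We conclude by applying (i) to $x$, since $(1-\gamma)\Omega(w)\le f(x)$ and $c(x)\le g^{**}(w)$. ∎

## B Lower bounds

We use an averaging construction. Given a set-function $F$ on a finite set $W$ and a random map $\xi:W\to V$, let
$$F^\xi(A)=\mathbb E\,F(\xi^{-1}(A)),\qquad A\subset V.$$
Preimages commute with unions and intersections. Hence $F^\xi$ is nondecreasing, vanishes at $\varnothing$, and satisfies $\varepsilon(F^\xi)\le\varepsilon(F)$.

**Lemma 4 (Replication).** *Let $F$ be defined on $W$, with $|W|\le d\le p$ and $\varepsilon(F)\le1$, and let $x\in[0,1]^W$. There are a set-function on $V$ with $\varepsilon\le1$ and $\delta\le2d/p$, and a point $w\in[0,1]^p$ with the same nonzero values as $x$, such that $\Omega(w)=f(x)$ and $g^{**}(w)\le c(x)$. Here $f,c$ refer to $F$, and $\Omega,g^{**}$ to the new function.*

**Proof.** Choose disjoint blocks $B_v\subset V$, for $v\in W$, of size $b=\lfloor p/d\rfloor\ge p/(2d)$. Let $\xi(v)$ be uniform on $B_v$, and consider $F^\xi$. Adding $i\in B_v$ to a set changes its preimage only if $\xi(v)=i$, in which case $v$ is added. Thus $\delta(F^\xi)\le\delta(F)/b\le2d/p$.

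Let $w$ equal $x_v$ on $B_v$, and $0$ outside the blocks. For every $A\subset W$ we have $F^\xi(\bigcup_{v\in A}B_v)=F(A)$. Applying this to the level sets of $x$, and to a random set attaining $c(x)$, gives the two claims. ∎

### B.1 Proof of Proposition 3

The right-hand side of (3) depends only on the profile $h=h_A$; call it $\widehat F(h)$. It vanishes at $h=0$. It is nondecreasing in $h$, since the entropy lies in $[0,\log m]$ and $M\ge\log m$. Hence $F_m$ is nondecreasing.

Let $X,Y$ be real random variables with finitely many values, and let $J$ be the indicator of $X\ge Y$. Given $J$, the pair formed by their maximum and minimum is a fixed permutation of $(X,Y)$. Therefore
$$\begin{aligned}\mathrm{Ent}(\max\{X,Y\})+\mathrm{Ent}(\min\{X,Y\})&\le2\,\mathrm{Ent}(J)+\mathrm{Ent}(X|J)+\mathrm{Ent}(Y|J)\\&\le2+\mathrm{Ent}(X)+\mathrm{Ent}(Y).\end{aligned}$$
With $X=I+h_A(I)$ and $Y=I+h_B(I)$, this gives
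$$\widehat F(\max\{h_A,h_B\})+\widehat F(\min\{h_A,h_B\})\le F_m(A)+F_m(B)+2.$$
Since $h_{A\cup B}=\max\{h_A,h_B\}$ and $h_{A\cap B}\le\min\{h_A,h_B\}$, we obtain $\varepsilon(F_m)\le2$.

Let $x_{(i,j)}=1-j/m$ and $\mu=Mm(m-1)/2$. The random level set of $x$ has a constant height, uniform on $\{0,\dots,m-1\}$. Its entropy term is $\log m$, so $f(x)=\mu$.

Now let $Q$ be uniform on $\{0,\dots,m-1\}$, and let
$$S=\{(i,j)\in W:\ j\le(Q-i)\bmod m\}.$$
Each height $h_S(i)$ is uniform, so $\mathbb E1_S=x$. For every value of $Q$, the numbers $i+h_S(i)$ all belong to $\{Q,Q+m\}$, so the entropy term is at most 1. Thus
$$c(x)\le\mathbb EF_m(S)\le\mu+1-\log m.\tag{5}$$
Moreover $H(x)=\log m$. It remains to take $m=\lfloor\sqrt d\rfloor\ge\sqrt d/2$ and to apply Lemma 4 to $F_m/2$. ∎

### B.2 Proof of Proposition 4

We use a standard integrality gap instance for set cover. Let $k=\lfloor\frac12\log d\rfloor$, and let $W$ be the family of $k$-element subsets of $\{1,\dots,2k\}$, so that $|W|\le4^k\le d$. For $a\in\{1,\dots,2k\}$, let $G_a=\{v\in W:a\in v\}$. Let $\tau(A)$ be the least number of groups $G_a$ covering $A$, and let $F=\log(1+\tau)$. By Section 4.2, $\varepsilon(F)\le1$.

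Any $k$ groups miss the element of $W$ formed by the remaining $k$ indices, so $\tau(W)\ge k+1$. For $x=\frac121_W$, this gives
$$f(x)=\tfrac12F(W)\ge\tfrac12\log(k+2)\ge\tfrac12\log\log d-\tfrac12 .$$
A uniformly chosen group has marginals $x$ and cost 1, so $c(x)\le1$. Lemma 4 completes the proof. ∎

## C Convex analysis and computation

### C.1 Proof of Proposition 5

The proof of Proposition 1(ii) shows that $\max_{s\in\mathcal P}s^\top x\ge f(x)$ for all $x\ge0$. This step does not use positivity on singletons. If $\alpha$ is a probability distribution on $\mathcal C$, then $x=\sum_L\alpha_L1_L$ satisfies $f(x)=\sum_L\alpha_LF(L)$ by (1). Hence
$$\min_\alpha\ \max_{s\in\mathcal P}\ \sum_{L\in\mathcal C}\alpha_L\big(s(L)-F(L)\big)\ge0 .$$
Both feasible sets are nonempty polytopes. The minimax theorem gives a single $s\in\mathcal P$ with $s(L)\ge F(L)$ for all $L\in\mathcal C$. ∎

### C.2 Proof of Proposition 6

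We hide the columns of (3) in a random partition, following the symmetry gap method [17].

**Construction.** Let $m=\lfloor p^{1/21}\rfloor$ and $b=m^{19}$. Fix disjoint sets $V_1,\dots,V_{m-1}\subset V$, each of size $mb$. Let $w$ equal $1-j/m$ on $V_j$, and $0$ elsewhere. Let $\pi$ consist of a uniformly random partition of each $V_j$ into labeled blocks $B_{0j},\dots,B_{m-1,j}$ of size $b$.

We apply the averaging construction to $F_m$ in two ways, each time with independent values $\xi(i,j)$. Taking $\xi(i,j)$ uniform on $V_j$ defines a function $F^0$. Taking it uniform on $B_{ij}$, for fixed $\pi$, defines a function $F^\pi$. Both have $\varepsilon\le2$. Finally, let $\widetilde F^\pi$ be the pointwise median of $F^\pi-1$, $F^0$ and $F^\pi+1$. This function is nondecreasing and vanishes at $\varnothing$. It is within 1 of $F^\pi$, so $\varepsilon(\widetilde F^\pi)\le6$.

**The two envelopes differ.** Replace each element of the random set in (5) by its block. This shows that the envelope for $\widetilde F^\pi$ at $w$ is at most $\mu+2-\log m$.

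We next bound $F^0$ from below. Fix $A\subset V$ and let $\rho_j=|A\cap V_j|/(mb)$. Then $F^0(A)=\mathbb EF_m(R)$, where $R$ contains each $(i,j)$ independently with probability $\rho_j$. Let $\nu(R)=\sum_ih_R(i)-|R|$ be the number of holes in the columns of $R$. For $j<j'$, column $0$ has a hole whenever $(0,j)\notin R$ and $(0,j')\in R$. Hence $(1-\rho_j)\rho_{j'}\le\mathbb E\nu(R)$.

Call $R$ *flat* if there is no pair $(i,j)\notin R$, $(i',j')\in R$ with $j<j'$. By a union bound over at most $m^4$ pairs,
$$\mathbb P(R\text{ is not flat})\le m^4\,\mathbb E\nu(R).$$
If $R$ is flat, its heights differ by at most one. The map $i\mapsto i+h_R(i)$ is then at most two-to-one, and the entropy in (3) is at least $\log m-1$. Since $M\ge m^4\log m$,
$$F^0(A)\ge M\,\mathbb E|R|+M\,\mathbb E\nu(R)-1-\mathbb P(R\text{ is not flat})\log m\ \ge\ \frac Mb|A|-1 .$$
The envelope for $F^0$ at $w$ is therefore at least $\frac Mb\|w\|_1-1=\mu-1$. For every $\pi$, the two envelope values differ by at least $\log m-3$.

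**The two oracles are hard to distinguish.** Fix $A$, and let $\rho_{ij}=|A\cap B_{ij}|/b$. The values $F^\pi(A)$ and $F^0(A)$ are expectations of $F_m$ under product measures with marginals $\rho_{ij}$ and $\rho_j$, respectively. Since $0\le F_m\le m^7$ and $|W|\le m^2$, a coordinatewise coupling gives
$$|F^\pi(A)-F^0(A)|\le m^9\max_{i,j}|\rho_{ij}-\rho_j| .$$
Hoeffding's inequality for sampling without replacement [18] gives $\mathbb P(|\rho_{ij}-\rho_j|>t)\le2e^{-2bt^2}$. Taking $t=m^{-9}$, we obtain
$$\mathbb P_\pi\big(\widetilde F^\pi(A)\neq F^0(A)\big)=\mathbb P_\pi\big(|F^\pi(A)-F^0(A)|>1\big)\le2m^2e^{-2m}.$$

Run the algorithm on $F^0/6$. Its queries, at most $2^{m+1}$ in number, are independent of $\pi$. With the same random seed, its run on $\widetilde F^\pi/6$ is identical, except with probability at most $2^{m+2}m^2e^{-2m}=o(1)$.

Both scaled functions have $\varepsilon\le1$. Their envelope values differ by at least $(\log m-3)/6$, which exceeds $\frac2{300}\log p$ for large $p$. No output is within $\frac1{300}\log p$ of both values. The failure probability on $F^0/6$ and the average failure probability on $\widetilde F^\pi/6$ therefore sum to at least $1-o(1)$. For large $p$, one of these functions has failure probability greater than $1/3$. ∎
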